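\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\divs}{\operatorname{div}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ad}{\bar d}
\newcommand{\ed}{\tilde d}
\newcommand{\Oe}{O_\epsilon}
\newtheorem{fact}{Fact}

\begin{document}
\title{Fully dynamic max-sum diversity maximization in arbitrary metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The remote-clique, or max-sum diversity, problem asks for $k$ points of a metric pointset whose pairwise distances have the largest sum. Pellizzoni, Pietracaprina and Pucci obtained $(2+\epsilon)$-approximate solutions under insertions and deletions, with update time exponential in the doubling dimension. We show that no assumption on the dimension is needed. For every fixed $\epsilon>0$ we give a randomized data structure for at most $n$ points of an arbitrary metric space, with $O(\log^2 n)$ worst-case update time. For any $k$ chosen at query time, it returns a $(2+\epsilon)$-approximate solution in $O(k\log^2 n)$ time. The hidden constants are $2^{\mathrm{poly}(1/\epsilon)}$ and depend on neither the dimension nor the aspect ratio. Over polynomially many operations all answers are correct with high probability, even if the operations are chosen adaptively in a metric space fixed in advance. For a prescribed $k$, the solution can also be kept explicitly in $O(\log^2 n)$ amortized time per update. The constant $2$ is optimal: for $k\le\sqrt n$, a smaller ratio requires $\Omega(n/k^2)$ distance evaluations per operation.
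\end{abstract}

\section{Introduction}
Search engines, recommender systems and summarization tools often have to present a few items that differ from one another as much as possible. When the items are points of a metric space, a standard formalization is the \emph{remote-clique} problem: select $k$ points so as to maximize the sum of their pairwise distances. Simple greedy algorithms approximate it within a factor $2$ \cite{HRT97,BG09}, and no polynomial-time algorithm achieves a smaller constant if planted cliques are hard to find \cite{BJLY17}.

The collections behind these applications change continually. Pellizzoni, Pietracaprina and Pucci \cite{PPP23} initiated the study of diversity maximization in the \emph{fully dynamic} setting, where points are inserted and deleted in any order. They showed that the sequential approximation ratios can be retained, up to an additive $\epsilon$, at a cost exponential in the doubling dimension $D$. The dimension is central to their method, which gives every point a very close representative in a small coreset. In a general metric $2^D$ can be as large as the number of points, and such representatives need not exist.

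This leaves open whether the sequential ratio can be maintained efficiently because the space has low dimension, or because of the problem itself. For remote-clique we prove the latter. With randomization, ratio $2+\epsilon$ and polylogarithmic update time are attainable in every metric space, for every fixed $\epsilon>0$.

\subsection{Related work}
Chandra and Halld\'orsson \cite{CH01} studied a family of diversity measures, and gave sequential ratios $2$ for remote-star and $3$ for remote-bipartition. In bounded doubling dimension these two problems and remote-clique have $(1+\epsilon)$-coresets \cite{CPPU17} and approximation schemes \cite{CEM18}. For general metrics there are composable coresets \cite{IMMM14,AFZ15} and sliding-window algorithms \cite{BELVZ19}, which lose further constant factors. The dynamic updates considered in \cite{BJLY17} are changes of weights and distances on a fixed ground set.

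The closest work is \cite{PPP23}. For remote-clique, its augmented cover tree is configured for a given $k$. It supports insertions in $O(12^D\log\Delta)$ time and deletions in $O((16^D+12^Dk)\log\Delta)$ time, where $\Delta$ is the aspect ratio. A query runs a sequential algorithm on up to $k^2(64/\epsilon)^D$ points. Unlike ours, that structure is deterministic and lets $\epsilon$ be chosen at query time.

Without a bound on the dimension, fully dynamic algorithms are known for $k$-center \cite{BEF23}, and the case $k=2$ of our problem, the diameter, has been studied in high dimensions \cite{HM26}. The general dynamization of Henzinger and Kale \cite{HK20} merges coresets repeatedly, so a constant loss per merge would accumulate. We know of no earlier fully dynamic $(2+\epsilon)$-approximation for remote-clique, for general $k$ and arbitrary metrics, with sublinear time per operation.

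Several of our tools are borrowed. Levels of geometrically increasing size, rebuilt in the background, go back to \cite{BS80,OvL81}. Passing only the still useful elements to the next level is used in dynamic submodular maximization \cite{LMNTZ20}. Our lists of blocks follow a threshold form of the greedy rule analyzed in \cite{BG09}, and we estimate average distances by sampling as in \cite{Ind99}. The algorithm run on the final coreset adapts exhaustive sampling for dense and metric instances \cite{AKK99,GGR98,FK01}.

\subsection{Our contributions}
Let $n$ bound the number of points present at any time, and let $\Oe(\cdot)$ hide a factor $2^{\mathrm{poly}(1/\epsilon)}$. The parameters $n$ and $\epsilon$ are given in advance. The approximation guarantees below hold with high probability over polynomially many operations, which may be chosen adaptively in an arbitrary fixed metric space.
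\begin{enumerate}
\item We give a data structure of size $\Oe(n)$ with $\Oe(\log^2n)$ worst-case update time. For any $k$ specified at query time it returns a $(2+\epsilon)$-approximation for remote-clique in $\Oe(k\log^2n)$ time (Theorems~\ref{thm:update} and~\ref{thm:query}). It never evaluates a distance to a deleted point.
\item The same answers give ratio $3+\epsilon$ for remote-bipartition, as in \cite{PPP23}, and $4+\epsilon$ for remote-star, where \cite{PPP23} has $2+\epsilon$ (Corollary~\ref{cor:other}).
\item For a prescribed $k$, we maintain a $(2+\epsilon)$-approximate remote-clique solution explicitly, with $\Oe(\log^2n)$ amortized time and $O(\epsilon^{-2})$ amortized changes per update (Theorem~\ref{thm:explicit}).
\item Two elementary lower bounds delimit these results (Proposition~\ref{prop:lower}). For $k\le\sqrt n$, a ratio below $2$ costs $\Omega(n/k^2)$ distance evaluations per operation. Under a partition matroid constraint, even a ratio below $3$ costs $\Omega(n)$.
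\end{enumerate}

The difficulty is that a large, old part of the pointset cannot be compared with every newcomer. A substitute for an old optimal point must therefore be prepared before the other optimal points are known. For a threshold $v$, a greedy process either finds a solution of average distance about $v$, or gives almost every point a random substitute at expected distance at most $v$. Moving both endpoints of a pair then costs $2v$. This leads to a coreset that loses a factor $3$, and running a sequential $2$-approximation on it loses another factor $2$.

We reduce the first loss to $2$ by paying for \emph{one endpoint only}. The substitute of a newer point is taken among points that have the same distances as it does to the substitutes of the older points. A sample of $O(1/\epsilon)$ optimal points captures the optimal value, so a tree whose size depends only on $\epsilon$ covers all relevant histories. The coreset then has only $\Oe(k)$ points. On so few points the problem can be solved almost exactly, which removes the second loss.

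Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:structure} describes the data structure, Section~\ref{sec:maintain} its maintenance, and Section~\ref{sec:extract} the extraction of solutions. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:concl} some open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Diversity maximization}
Let $(U,d)$ be a metric space. For a finite $X\subseteq U$, let $\divs(X)$ be the sum of $d(x,y)$ over the unordered pairs of $X$, and let $\avg(X)=\divs(X)/\binom{|X|}{2}$. For a finite $S\subseteq U$ and $2\le k\le|S|$, put
\[
\opt_k(S)=\max\{\avg(X): X\subseteq S,\ |X|=k\}.
\]
A $k$-subset $X$ of $S$ is a $\beta$-approximation if $\avg(X)\ge\opt_k(S)/\beta$.

For finitely supported distributions $\mu,\nu$ on $U$, let $\ad(\mu,\nu)$ be the expected distance between independent draws from them. Points and nonempty sets are identified with uniform distributions. Note that $\ad(\mu,\nu)\le\ad(\mu,\alpha)+\ad(\alpha,\nu)$ for every distribution $\alpha$.

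\begin{fact}\label{fact:avg}
If $X,Y\subseteq S$ have at least $k$ points each, then $\ad(X,X)\le\opt_k(S)$ and $\ad(X,Y)\le4\,\opt_k(S)$.
\end{fact}
\begin{proof}
A random $k$-subset of $X$ has expected average distance $\avg(X)\ge\ad(X,X)$. For the second claim we may assume $|X|=|Y|=k$, by averaging over subsets. With $Z=X\cup Y$ we then have $k^2\ad(X,Y)\le|Z|^2\ad(Z,Z)\le4k^2\opt_k(S)$. \qed
\end{proof}

\subsection{The dynamic model}
The set $S$ starts empty, changes by single insertions and deletions, and never has more than $n$ points. Evaluating the distance between two current points takes unit time. So do arithmetic operations, including logarithms and rounding, and the choice of a random index. The space $(U,d)$ is fixed in advance. The operations may be chosen by an adversary who sees the whole state of the algorithm, but not its future random bits.

\emph{With high probability} (w.h.p.) means with probability at least $1-n^{-\gamma}$, simultaneously over a sequence of at most $n^\gamma$ operations, for any prescribed constant $\gamma$. Every estimate below uses fresh draws from a set determined before the draws are made. Concentration bounds thus apply conditionally on the past, and a union bound handles the adaptive adversary.

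Given $\epsilon\in(0,1]$, we use the parameters
\[
t=\lceil300/\epsilon\rceil,\qquad \eta=1/t,\qquad \theta=\eta/400,\qquad a_j=4\cdot2^j/\theta\quad(j\ge0).
\]

\section{The data structure}\label{sec:structure}
The structure consists of a \emph{hub}, which provides a scale for the distances, and of \emph{records} arranged in levels, each containing some \emph{profile trees}. All constructions proceed in steps of $\Oe(\log n)$ time, and updates may occur between steps. A point that is deleted is skipped from then on. If it is inserted again, it is treated as a new arrival.

\subsection{The hub}
Let $S_0$ be the pointset when the construction starts, and let $N=|S_0|\ge100$. For each $x\in S_0$ in turn, draw $\Theta(\log n)$ points from the current $S$. Let $r(x)$ be the smallest radius around $x$ that contains at least two thirds of the draws. The hub $H$ consists of the $\lceil N/2\rceil$ processed points with the smallest $r(x)$. We set $R_H=2\max_{x\in H}r(x)$.

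\begin{lemma}\label{lem:hub}
W.h.p., as long as at most $N/100$ updates have occurred since the construction started, $0<\diam(H)\le R_H\le16\,\opt_k(S)$ for all $2\le k\le|S|$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, when $x$ is processed at least $0.6|S|$ points are within distance $r(x)$ of it, and at least $0.3|S|$ are at distance $r(x)$ or more. So more than $N/2$ points of $S_0$ are within $r(x)$ of $x$. Any two points of $H$ are therefore within $R_H/2$ of a common point, and $\diam(H)\le R_H$.

At least $0.48N$ points of $S_0\setminus H$ have never been deleted. Each has $r(x)\ge R_H/2$, and so has at least $0.28N$ current points at distance $R_H/2$ or more. Since $|S|\le1.01N$, we get $\ad(S,S)\ge R_H/16$, and Fact~\ref{fact:avg} applies. \qed
\end{proof}

\subsection{Profile trees}
A \emph{guess} is an integer power $v$ of $1+\eta$. A \emph{block} is a set of points. The \emph{anchor} of a nonempty sequence of blocks is the distribution that picks one of the blocks uniformly, and then a uniform point in it.

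A \emph{profile tree} for $v$ is a rooted tree whose nodes are sequences of anchors $\pi=(\alpha_1,\dots,\alpha_h)$ with $0\le h<t$. The root is the empty sequence. For each \emph{profile} $\sigma\in\{0,\dots,200t\}^h$, node $\pi$ has a list $\Lambda(\pi,\sigma)$ of at most $t$ blocks, initially empty. A list of $t$ blocks is \emph{full}. The \emph{anchors of the tree} are the anchors of the nonempty prefixes of its lists. If $h<t-1$, each nonempty prefix of a list of $\pi$, with anchor $\alpha$, gives $\pi$ a child $(\alpha_1,\dots,\alpha_h,\alpha)$.

A tree changes only by appending a block to a list, so its nodes and anchors persist as it grows. It always has at most $t^{O(t^2)}$ lists.

In the analysis, blocks and anchors always keep their original points. We write $B'$ for the part of a block $B$ that has not been deleted, and $\alpha'$ for the anchor $\alpha$ with each block $B$ replaced by $B'$. The algorithm stores only $B'$.

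\subsection{Records}
Assume $N\ge a_0$, and let $L$ be the largest integer with $a_L\le N$. A record of level $j\in\{0,\dots,L\}$ has a \emph{scale} $R$, some profile trees, and a \emph{residual set} $W$. If $j=L$, its input is $S$. If $j<L$, its input is the residual set of a completed record of level $j+1$, called its \emph{parent}. The input is taken as it stands when the construction starts. From that moment on, every inserted point is added to $W$, and every deleted point is removed from $W$. The construction is as follows.

\begin{enumerate}
\item \emph{Scale.} Give each input point a key, equal to its distance from any undeleted point of $H$. Set aside the $a_j$ points with the largest keys, or all points if there are fewer. Let $V$ be the set of remaining points and $\rho$ their largest key, with $\rho=0$ if $V=\emptyset$. Let $R$ be the maximum of $\rho+R_H$ and the scale of the parent, if any.

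\item \emph{Inheritance.} A guess $v$ is \emph{active} if $R/100\le v\le R/\eta$. For each active $v$, copy the parent's tree for $v$ if there is one, sharing its blocks. Otherwise start from a root with an empty list.

\item \emph{Estimates.} For every $x\in V$ and every block $B$, whether inherited or created in Step~4, compute once the average distance $\ed(x,B)$ from $x$ to $\Oe(\log n)$ fresh uniform draws from $B'$. For an anchor $\alpha$, let $\ed(x,\alpha)$ be the average of $\ed(x,B)$ over its blocks. In the tree for $v$, the \emph{profile of $x$} at node $(\alpha_1,\dots,\alpha_h)$ is
\[
\bigl(\lfloor\ed(x,\alpha_1)/(\eta v)\rfloor,\dots,\lfloor\ed(x,\alpha_h)/(\eta v)\rfloor\bigr).
\]

\item \emph{Growth.} Let $\sigma$ be the profile of $x\in V$ at a node $\pi$ of the tree for $v$. We say that $x$ \emph{requests} $\Lambda(\pi,\sigma)$ if this list is empty, or if it is not full and the anchor $\alpha$ of the whole list has $\ed(x,\alpha)>v$. Scan $V$ and collect the requests to all lists of all trees. If some list has at least $a_j$ requests, append to one such list a block of $a_j$ points that requested it, and scan again. Otherwise stop.

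\item \emph{Residual set.} Add to $W$ the points set aside in Step~1 and those that made a request in the last scan. The other points of $V$ are \emph{settled} by the record.
\end{enumerate}

By Step~1,
\begin{equation}\label{eq:near}
d(x,z)\le R\qquad\text{for all }x\in V\text{ and }z\in H.
\end{equation}
Every point handled by a tree for $v$, in this record or an ancestor, is thus within $100v$ of all points of $H$. Any two such points are within $200v$ of each other, so the profiles lie in the stated range.

There are $O(t\log t)$ active guesses. Hence a record has at most $M$ lists in total, for some $M=2^{O(t^2\log t)}$, $M\ge2$, that depends only on $t$. It has at most $tM$ blocks and $tM$ anchors, and Step~4 makes at most $tM+1$ scans.

\section{Dynamic maintenance}\label{sec:maintain}
A hub together with its records is called an \emph{instance}. An instance started with $N\ge a_0$ points first builds its hub, spreading the work over $2^L$ updates. Level $L$ then starts working, and each level $j<L$ starts as soon as level $j+1$ has completed a record. A working level $j$ builds one record after another, spreading each construction over $2^j$ updates. The parent of a new record is the latest completed record of level $j+1$.

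The instance \emph{enters service} when level $0$ completes its first record, which takes fewer than $3\cdot2^L$ updates. At that moment the previous instance is discarded and the next one is started. The top level of the next one is at most $L+1$. So an instance lives for fewer than $9\cdot2^L\le N/100$ updates, and Lemma~\ref{lem:hub} holds throughout its life. An instance started with $N<a_0$ is \emph{trivial}: it has no hub and no records, and enters service after one update. While it lives, $|S|\le a_0+4$.

The \emph{age} of a record is the number of updates since its construction started. Consider a record of level $j$ that is under construction or is the latest completed one. Its age is at most $2\cdot2^j$, and when it was started its parent had age at most $2\cdot2^{j+1}$. Continuing upwards, its ancestor at any level $i\ge j$ has age at most
\begin{equation}\label{eq:age}
2(2^j+\dots+2^i)<4\cdot2^i=\theta a_i.
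\end{equation}
Older records are discarded, which leaves $O(1)$ records per level. By Steps~4 and~5, every remaining record of level $i$ satisfies
\begin{equation}\label{eq:size}
|W|\le(M+2)a_i.
\end{equation}

\begin{theorem}\label{thm:update}
The data structure uses $\Oe(n)$ space and processes each insertion or deletion in $\Oe(\log^2n)$ worst-case time. It evaluates distances only between current points.
\end{theorem}
\begin{proof}
The input of a record of level $j$ has $\Oe(2^j)$ points, by \eqref{eq:size} if $j<L$, and because $|S|\le3a_L$ if $j=L$. Its construction takes $\Oe(2^j\log n)$ time, that is, $\Oe(\log n)$ per update. The same bound per update holds for the hub. There are two instances at a time, each with $O(\log n)$ levels.

Sets are stored as lists in order of arrival, so that an input can be read gradually. The sets we sample from are also stored in arrays. A point occurs in $\Oe(1)$ sets per level, and is removed from them through back pointers. A record of level $j$ occupies $\Oe(2^j)$ space, which gives the space bound. \qed
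\end{proof}

For the rest of this section and in Section~\ref{sec:coreset}, fix a moment, a level $j$ of the instance in service, and the latest completed record of that level. For $j\le i\le L$, ``level $i$'' refers to this record or to its ancestor at level $i$. We write $R_i$ and $W_i$ for its scale and residual set.

\begin{lemma}\label{lem:inv}
The following hold w.h.p.
\begin{enumerate}
\item Every point of $S\setminus W_j$ is settled at some level $i\ge j$.
\item If $2\le k\le2^j$, then $R_L\le\dots\le R_j\le36\,\opt_k(S)$.
\item Let $\alpha$ be an anchor of a tree for $v$ at a level $i\ge j$. Then $|\ad(x,\alpha')-\ad(x,\alpha)|\le\eta v/2$ for all $x\in U$. Every estimate computed at that level satisfies $|\ed(x,\alpha)-\ad(x,\alpha)|\le\eta v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Put $W_{L+1}=S$ and let $x\in W_{i+1}$. If $x$ was last inserted after the construction of level $i$ started, then $x\in W_i$. Otherwise $x$ was in the input of level $i$, and was either settled or put in $W_i$. The claim follows by downward induction on $i$.

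(2) The scales are monotone by Step~1. Consider a level $i\ge j$ with $V\ne\emptyset$. By \eqref{eq:age}, at least $(1-\theta)a_i\ge k$ of the points it set aside are still in $S$. They are at distance at least $\rho-R_H$ from every point of $H$, and $|H\cap S|\ge0.49N\ge k$. Fact~\ref{fact:avg} gives $\rho-R_H\le4\,\opt_k(S)$, which is also true when $V=\emptyset$. By Lemma~\ref{lem:hub}, $\rho+R_H\le36\,\opt_k(S)$.

(3) For a block $B$ of $\alpha$, the numbers $d(x,z)$ with $z\in B$ lie in an interval of length $200v$. By \eqref{eq:age}, at most a fraction $\theta$ of $B$ has been deleted so far. This changes their mean by at most $200\theta v=\eta v/2$. By Hoeffding's inequality, $O(\theta^{-2}\log(Mn))$ draws estimate the mean over the undeleted part within another $\eta v/2$. Now average over the blocks of $\alpha$. \qed
\end{proof}

\section{Extracting solutions}\label{sec:extract}
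A query draws a random coreset of $\Oe(k)$ points and solves the problem on it almost exactly. In the first two subsections we condition on the events of Lemmas~\ref{lem:hub} and~\ref{lem:inv}. Probabilities there refer to the random choices of the query.

\subsection{A coreset of linear size}\label{sec:coreset}
The next lemma is the central step. It replaces up to $t$ settled points by anchors, at a cost of about $v$ per pair, even when both points of the pair are replaced.

\begin{lemma}\label{lem:chain}
Let $o_1,\dots,o_h$, with $1\le h\le t$, be settled at levels $i_1\ge\dots\ge i_h\ge j$. Suppose that $v$ is active at all levels from $i_1$ down to $j$, and that its tree at level $j$ has no full list. Then this tree has anchors $\alpha_1,\dots,\alpha_h$ such that
\begin{align*}
\ad(\alpha'_r,y)&\ge d(o_r,y)-(1+2\eta)v&&\text{for all $r$ and all }y\in U,\\
\ad(\alpha'_q,\alpha'_r)&\ge d(o_q,o_r)-(1+5\eta)v&&\text{for all }q<r.
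\end{align*}
\end{lemma}
\begin{proof}
Going down from level $i_1$ to level $j$, each tree for $v$ extends the previous one. In particular none of them has a full list. We choose the anchors in order, so that $\pi_r=(\alpha_1,\dots,\alpha_{r-1})$ is a node of the tree at level $i_r$. For $r=1$ this node is the root.

Let $\sigma$ be the profile of $o_r$ at $\pi_r$, as computed at level $i_r$. In the last scan of that level, $o_r$ did not request $\Lambda(\pi_r,\sigma)$. So the list was nonempty, and its anchor at that time, which we take as $\alpha_r$, had $\ed(o_r,\alpha_r)\le v$. If $r<h$, then $\pi_{r+1}$ is a node at level $i_r$, and hence also at level $i_{r+1}$. Lemma~\ref{lem:inv}(3) gives
\begin{equation}\label{eq:own}
\ad(o_r,\alpha_r)\le(1+\eta)v.
\end{equation}
Every point $x$ in a block of $\alpha_r$ had profile $\sigma$ at $\pi_r$ when that block was created. For $q<r$, the estimates of $\ad(x,\alpha_q)$ and $\ad(o_r,\alpha_q)$ thus differ by at most $\eta v$, and each has error at most $\eta v$. Averaging over $x$, we get
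\begin{equation}\label{eq:cross}
\ad(\alpha_q,o_r)\le\ad(\alpha_q,\alpha_r)+3\eta v.
\end{equation}
By the triangle inequality, \eqref{eq:own} and \eqref{eq:cross},
\begin{align*}
d(o_r,y)&\le\ad(o_r,\alpha_r)+\ad(\alpha_r,y)\le\ad(\alpha_r,y)+(1+\eta)v,\\
d(o_q,o_r)&\le\ad(o_q,\alpha_q)+\ad(\alpha_q,o_r)\le\ad(\alpha_q,\alpha_r)+(1+4\eta)v.
\end{align*}
Finally, each replacement of an anchor $\alpha$ by $\alpha'$ costs at most $\eta v/2$. \qed
\end{proof}

Given $k$, the coreset $Q$ is formed as follows. If the instance in service is trivial, or if $k>2^L$, let $Q=S$. Otherwise let $j=\lceil\log_2k\rceil$, and let $Q$ consist of
\begin{itemize}
\item the residual set $W_j$;
\item a set $H_0$ of any $k$ undeleted points of $H$;
\item $k$ independent draws from $\alpha'$, for every anchor $\alpha$ of every tree at level $j$.
\end{itemize}
In all cases $Q\subseteq S$ and $k\le|Q|\le Ck$, where $C=20M/\theta$. The construction takes $\Oe(k)$ time.

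\begin{lemma}\label{lem:coreset}
We have $\mathbb E[\opt_k(Q)]\ge(\frac12-6\eta)\,\opt_k(S)$. Consequently, with probability at least $\eta$, $\opt_k(Q)\ge(\frac12-7\eta)\,\opt_k(S)$.
\end{lemma}
\begin{proof}
The second claim follows from the first because $\opt_k(Q)\le\opt_k(S)$. If we took $Q=S$ there is nothing to prove. Otherwise write $\lambda=\opt_k(S)$, and let $v$ be the guess with $v\le\lambda/2<(1+\eta)v$. By Lemma~\ref{lem:inv}(2), $R_i\le100v$ for all $i\ge j$. So $v$ is active at a level $i\ge j$ exactly when $R_i\ge\eta v$, and in that case it is active at all levels from $i$ down to $j$.

Call a random $k$-tuple \emph{admissible} if its entries are the points of a fixed set $Y\subseteq W_j\cup H_0$, together with $k-|Y|$ of the independent draws made for anchors of the tree for $v$. The draws to be used are designated before their outcomes are known. The \emph{value} of a tuple is the average distance over its $\binom k2$ pairs of positions. We construct an admissible tuple of expected value at least $(\frac12-5\eta)\lambda$, and then remove repeated entries.

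\smallskip\noindent
\emph{Case 1: $v$ is active at level $j$ and its tree has a full list $B_1,\dots,B_t$.}
For $r\ge2$, every point of $B_r$ requested this list when it was $B_1,\dots,B_{r-1}$. By Lemma~\ref{lem:inv}(3), $\sum_{q<r}\ad(B_q,B_r)\ge(r-1)(1-\eta)v$. The anchor $\alpha$ of the whole list therefore satisfies
\[
\ad(\alpha,\alpha)\ge\frac2{t^2}\sum_{r=2}^t(r-1)(1-\eta)v=(1-\eta)^2v.
\]
The $k$ draws from $\alpha'$ have expected value $\ad(\alpha',\alpha')\ge(1-3\eta)v\ge(\frac12-2\eta)\lambda$.

\smallskip\noindent
\emph{Case 2: otherwise.}
Let $X^*$ be an optimal solution. Every point of $X^*\setminus W_j$ is settled at some level $i\ge j$. If $v$ is not active there, then by \eqref{eq:near} the point is within $\eta v$ of all points of $H$. Replace all such points by distinct points of $H_0$ that are not among the other points of $X^*$. This is possible since $|H_0|=k$, and it changes each distance by at most $2\eta v\le\eta\lambda$. We obtain a $k$-set of average distance at least $(1-\eta)\lambda$. It is the disjoint union of a set $Y\subseteq W_j\cup H_0$ and a set $P$ of points settled at levels where $v$ is active. If $P=\emptyset$, then $Y$ is the required tuple.

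Otherwise let $p=|P|$ and $h=\min\{t,p\}$. Write $p=m_1+\dots+m_h$, with positive integers that differ by at most one. Choose distinct $o_1,\dots,o_h\in P$ uniformly at random, and replace $P$ by $m_r$ copies of $o_r$ for each $r$. The sum of the distances between $Y$ and these positions is preserved in expectation. Two positions with different indices $r$ hold a uniformly random pair of $P$. For $p\ge2$, the fraction of the $\binom p2$ pairs of positions that share an index is at most $(\lceil p/t\rceil-1)/(p-1)\le\eta$. Hence some choice of $o_1,\dots,o_h$ gives a tuple of value at least $(1-\eta)^2\lambda\ge(1-2\eta)\lambda$.

Fix this choice and renumber it by nonincreasing level. Apply Lemma~\ref{lem:chain}, and replace the copies of $o_r$ by $m_r$ of the draws from $\alpha'_r$. Each pair of positions loses at most $(1+5\eta)v$ in expectation. Indeed, pairs inside $Y$ do not change, two copies of the same point were at distance $0$, and the lemma covers all other pairs. The resulting tuple is admissible, and its expected value is at least
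\[
(1-2\eta)\lambda-(1+5\eta)\lambda/2\ge(\tfrac12-5\eta)\lambda.
\]

\smallskip\noindent
\emph{Repeated entries.}
Remove every draw that equals another entry of the tuple, and complete the remaining set arbitrarily to a $k$-subset of $Q$. Every block has at least $(1-\theta)a_j\ge2k/\theta$ undeleted points, so a given draw is removed with probability at most $\theta/2$. A draw is within $200v$ of any other draw, and within $100v+\ad(H_0,y)$ of any $y\in Y$. Extending $Y$ to a $k$-subset of $S$, Fact~\ref{fact:avg} gives $\sum_{y\in Y}\ad(H_0,y)\le4k\lambda$. So each removal lowers the sum of distances by at most $200kv+4k\lambda\le104k\lambda$. The expected total loss is at most $52\theta k^2\lambda\le\eta\binom k2\lambda$, which proves the lemma. \qed
\end{proof}

\subsection{Solving remote-clique on the coreset}
If $k<t$, we try all $k$-subsets of $Q$, in $\Oe(1)$ time. Otherwise write $k=k_1+\dots+k_t$ with positive integers $k_r\le2\eta k$, and put $s=\lceil2t^2\ln(4Ct^2)\rceil$. Start from $X=\emptyset$ and perform $t$ rounds. In round $r$, draw $s$ independent uniform points of $Q$, and add to $X$ the $k_r$ points of $Q\setminus X$ whose average distance from the draws is largest. This takes $\Oe(k)$ time.

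\begin{lemma}\label{lem:dense}
With probability at least $C^{-st}/2$, the resulting set satisfies $\avg(X)\ge(1-72\eta)\,\opt_k(Q)$.
\end{lemma}
\begin{proof}
Assume $k\ge t$ and write $\lambda=\opt_k(Q)$. By Fact~\ref{fact:avg}, some $c\in Q$ has $\ad(c,Q)\le\lambda$. Put $w(x)=d(x,c)$ and $w(Z)=\sum_{x\in Z}w(x)$. Then $w(Q)\le Ck\lambda$, and every $k$-subset $Z$ of $Q$ has $w(Z)\le k(\ad(c,Q)+\ad(Q,Z))\le5k\lambda$.

Let $X_r$ be the set $X$ after round $r$. We define $k$-sets $Z_r\supseteq X_r$, starting from an optimal solution $Z_0$ for $Q$. Let $A_r=X_r\setminus Z_{r-1}$, let $D_r$ consist of any $|A_r|$ points of $Z_{r-1}\setminus X_r$, and put $Z_r=(Z_{r-1}\setminus D_r)\cup A_r$. Then $Z_t$ is the output. The sets $A_r$ are disjoint subsets of $Z_t$, and the sets $D_r$ are disjoint subsets of $Z_0$. Hence $\sum_rw(A_r\cup D_r)\le10k\lambda$.

Whatever happened earlier, all draws of round $r$ fall in $Z_{r-1}$ with probability exactly $(k/|Q|)^s$. Condition on this happening in every round, an event of probability at least $C^{-st}$. Given the earlier rounds, the draws of round $r$ are then independent and uniform in $Z_{r-1}$.

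For $x\in Q$, let $e_r(x)$ be the absolute difference between the means of $d(x,z)-d(c,z)$ over these draws $z$ and over all $z\in Z_{r-1}$. This function of $z$ takes values in $[-w(x),w(x)]$. So $e_r(x)\le2w(x)$, and by Hoeffding's inequality $e_r(x)>\eta w(x)$ has probability at most $2e^{-\eta^2s/2}\le1/(2Ct^2)$. Let $\xi$ be the sum of $e_r(x)$ over all pairs $(r,x)$ with $e_r(x)>\eta w(x)$. Then $\mathbb E[\xi]\le\eta k\lambda$, so $\xi\le2\eta k\lambda$ with probability at least $1/2$. Assume that this is the case.

Expanding the sum of distances, and dropping the nonnegative terms $\divs(A_r)$ and $\divs(D_r)$, we get
\begin{align*}
\divs(Z_r)-\divs(Z_{r-1})\ge{}&k\Bigl(\sum_{x\in A_r}\ad(x,Z_{r-1})-\sum_{y\in D_r}\ad(y,Z_{r-1})\Bigr)\\
&-\sum_{x\in A_r}\sum_{y\in D_r}d(x,y).
\end{align*}
Round $r$ preferred every point of $A_r$ to every point of $D_r$, and $|A_r|=|D_r|$. The expression in parentheses is therefore at least $-\sum_{x\in A_r\cup D_r}e_r(x)$. The double sum is at most $2\eta k\,w(A_r\cup D_r)$. Adding over $r$,
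\[
\divs(Z_0)-\divs(Z_t)\le k(10\eta k\lambda+\xi)+20\eta k^2\lambda\le32\eta k^2\lambda\le72\eta\tbinom k2\lambda.
\]
\qed
\end{proof}

\subsection{Answering queries}
A \emph{trial} draws a coreset and runs the above procedure on it. A query performs $\Theta(tC^{st}\log n)=\Oe(\log n)$ independent trials. It estimates $\avg(X)$ for each outcome $X$ from $\Oe(k\log n)$ random pairs of $X$, and returns the outcome with the largest estimate.

\begin{theorem}\label{thm:query}
In any metric space, given any $k$ with $2\le k\le|S|$, the query procedure runs in $\Oe(k\log^2n)$ time and w.h.p.\ returns a $(2+\epsilon)$-approximation for remote-clique on $S$.
\end{theorem}
\begin{proof}
The time bound is immediate. By Lemmas~\ref{lem:coreset} and~\ref{lem:dense}, w.h.p.\ some trial has $\avg(X)\ge(\frac12-7\eta)(1-72\eta)\,\opt_k(S)$. By the triangle inequality, every distance within a $k$-set $X$ is at most $\divs(X)/(k-1)=k\avg(X)/2$. A Chernoff bound then shows that w.h.p.\ all estimates are correct within a factor $1\pm\eta$. The returned set thus has average distance at least $\frac12(1-88\eta)\,\opt_k(S)\ge\opt_k(S)/(2+\epsilon)$. \qed
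\end{proof}

The \emph{remote-bipartition} measure $\mathrm{bp}(X)$ of a $k$-set is the smallest sum of distances across a partition of $X$ into parts of sizes $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$. The \emph{remote-star} measure is $\mathrm{st}(X)=\min_{c\in X}\sum_{x\in X}d(c,x)$. Standard comparisons with remote-clique (cf.\ \cite{CH01,CEM18}) give the following.

\begin{corollary}\label{cor:other}
With accuracy parameter $\epsilon/2$, the returned set is w.h.p.\ a $(3+\epsilon)$-approximation for remote-bipartition and a $(4+\epsilon)$-approximation for remote-star.
\end{corollary}
\begin{proof}
Averaging over partitions and over centers gives $\mathrm{bp}(X)\le ab\avg(X)$ and $\mathrm{st}(X)\le(k-1)\avg(X)$. In a partition with sizes $a$ and $b$, at least half of the pairs cross, and the average distance inside either part is at most twice the average distance across. Hence $\mathrm{bp}(X)\ge\frac23ab\avg(X)$. Routing every pair through the best center gives $\divs(X)\le(k-1)\,\mathrm{st}(X)$, that is, $\mathrm{st}(X)\ge\frac k2\avg(X)$. Now apply Theorem~\ref{thm:query}. \qed
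\end{proof}

\noindent
{\bf Remark.} Theorem~\ref{thm:query} also covers the max-sum objective of \cite{GS09}, which adds nonnegative relevance scores $g(x)$. As observed there, it suffices to use the metric $d(x,y)+g(x)+g(y)$ for $x\ne y$.

\subsection{Maintaining an explicit solution}
Suppose now that $k$ is prescribed and that a solution $Y$ must be available after every update. We let $Y=S$ whenever $|S|\le k$. If $k<t^2$, we simply query after each update.

Otherwise put $f=\lfloor\eta k\rfloor$, $u=\lfloor\eta^2k\rfloor$ and $k'=k-f-u$, and divide the updates into phases of length $u$. We keep a separate hub $H$. When it has been computed on $N$ points, it is computed again after $\max\{1,\lfloor N/200\rfloor\}$ updates; for $N<100$ none is needed. Every point has a key, equal to its distance from some undeleted point of $H$. The key is computed when the point is inserted and whenever $H$ is recomputed. The keys are stored in a balanced search tree.

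A phase that starts with fewer than $k-u$ points needs no further work. Otherwise let $F$ be the $f$ points with the largest keys at the start of the phase, and let $T$ be the set of the other points present at that time. We delete $F$ from the main data structure, query it with $k'$ to obtain $X\subseteq T$, and insert $F$ again. During the phase, $Y$ consists of $X\cap S$, of $E=S\setminus T$, and of arbitrary further points of $S$, up to a total of $k$. This is possible because $|E|\le f+u$.

\begin{theorem}\label{thm:explicit}
For a prescribed $k$, a set that w.h.p.\ is a $(2+\epsilon)$-approximation for remote-clique whenever $|S|\ge k$ can be maintained explicitly in any metric space. The amortized time per update is $\Oe(\log^2n)$, and the amortized number of changes to the set is $O(\epsilon^{-2})$.
\end{theorem}
\begin{proof}
The case $k<t^2$ is clear. Otherwise, starting a phase takes $\Oe(k\log^2n)$ time and $O(k)$ changes, and each update within the phase causes $O(1)$ changes. Since $k/u=O(t^2)$, the amortized bounds follow.

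Consider a moment with $|S|\ge k$, and let $\lambda=\opt_k(S)$. Let $H$ be the hub at the start of the phase. At most $N/200+u\le N/100$ updates have occurred since it was computed, so Lemma~\ref{lem:hub} applies. Fix $c\in H$ and put $w(x)=d(x,c)$. The keys used to choose $F$ differ from $w$ by at most $16\lambda$. Since $|H\cap S|\ge|S|/3$,
\[
\ad(c,S)\le\diam(H)+\ad(H\cap S,S)\le16\lambda+3\,\ad(S,S)\le19\lambda.
\]
By Fact~\ref{fact:avg}, every set $Z$ of at most $k$ current points thus has weight $w(Z)=O(k\lambda)$. At least $\eta k/2$ points of $F$ are still present, so one of them has weight $O(\lambda/\eta)$. By the choice of $F$, so does every point of $T$. Therefore $w(X\setminus S)=O(u\lambda/\eta)=O(\eta k\lambda)$.

Let $X^*$ be optimal for $S$, and let $X^\circ$ consist of the $k'$ heaviest points of $X^*\cap T$. The other points of $X^*\cap T$ are the lightest ones and number at most $2\eta k$, so their total weight is $O(\eta k\lambda)$. We conclude that
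\[
w(X^*)-w(X^\circ)\le w(E)+O(\eta k\lambda),\qquad w(Y)-w(X)\ge w(E)-O(\eta k\lambda).
\]
We can pass from $X^\circ$ to $X^*$, and from $X$ to $Y$, by $O(\eta k)$ additions and removals of distinct points. Every intermediate set $Z$ has size $k-O(\eta k)$ and weight $O(k\lambda)$. By the triangle inequality,
\[
\Bigl|\sum_{z\in Z}d(x,z)-k\,w(x)\Bigr|\le w(Z)+O(\eta k)\,w(x).
\]
Along either passage, $\divs$ thus changes by $k$ times the change in weight, up to a total error $O(\eta k^2\lambda)$. Hence
\begin{align*}
\divs(X^*)&\le\divs(X^\circ)+k\,w(E)+O(\eta k^2\lambda),\\
\divs(Y)&\ge\divs(X)+k\,w(E)-O(\eta k^2\lambda).
\end{align*}
Theorem~\ref{thm:query}, applied to $T$, gives $\divs(X^\circ)\le(2+\epsilon)\divs(X)$. So $Y$ is a $(2+O(\epsilon))$-approximation for small $\epsilon$, and it remains to divide $\epsilon$ by an absolute constant. \qed
\end{proof}

\section{Lower bounds}\label{sec:lower}
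The first bound below is the usual planted-set argument. The second concerns remote-clique under a matroid constraint, which has a sequential $2$-approximation \cite{AMT13,BJLY17}. It shows that in arbitrary metrics this ratio does not carry over to the dynamic setting.

\begin{proposition}\label{prop:lower}
Consider algorithms that access the metric only through distance evaluations, and whose answer to each query is correct with probability at least $2/3$.
\begin{enumerate}
\item For $2\le k\le\sqrt n$, an algorithm with ratio less than $2$ makes at least $n^2/(6k^2)$ evaluations in some execution consisting of $n$ insertions and one query.
\item If a solution must consist of one red and one blue point, an algorithm with ratio less than $3$ makes $\Omega(n)$ expected amortized evaluations per operation on some sequence.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Let the distances be $2$ inside a uniformly random $k$-set and $1$ elsewhere. Suppose the algorithm makes at most $m$ evaluations. Fix its random bits and run it with all distances equal to $1$. At most $m+k^2/2$ pairs are evaluated or contained in the output. Each lies in the planted set with probability at most $k^2/n^2$. If none does, the run on the planted metric is the same and has ratio $2$. Hence $(m+k^2/2)k^2/n^2\ge2/3$, which gives the claim.

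(2) Insert $n-1$ red points. Then, $n$ times, insert a new blue point, query, and delete that point. Points of equal color are at distance $2$. Each blue point is at distance $3$ from one independently chosen random red point, and at distance $1$ from the other red points. This is a metric, and each query must identify the far red point. The probability of doing so with at most $n/3$ evaluations in that round is at most $1/3+O(1/n)$. So every round exceeds $n/3$ evaluations with constant probability. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}
For remote-clique with a cardinality constraint, randomization can take the place of low dimension: for every fixed $\epsilon>0$, ratio $2+\epsilon$ can be maintained with polylogarithmic update time in every metric space. The constants depend exponentially on a polynomial in $1/\epsilon$, so the structure is not practical as it stands, and we do not know whether this dependence is necessary. We also leave open whether ratio $2+\epsilon$ for remote-star, and ratio $3+\epsilon$ for remote-clique under matroid constraints, can be maintained efficiently in arbitrary metrics.

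\end{document}
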